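# SHARP SAMPLE SIZE CONDITIONS FOR ORTHOGONAL SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations the least squares series estimator with $N$ terms needs in order to have squared $L^2$-error $O_p(N/n+N^{-2\alpha})$. The known conditions require $n$ to be at least of order $M_N^2\log N$, where $M_N^2=\sup\sum_{k\le N}e_k^2$. For polynomials of total degree $m$ on an arbitrary convex body in $\mathbb R^d$, we show that the critical sample size is, up to constant factors, $(\log m)^d$ times the value of $M_N^2$ at degree $m/\log m$. Depending on the shape of the body, it lies between $M_N^2/(\log N)^d$ and $M_N^2/\log N$. Above it the rate holds, even though the normal equations may be ill-conditioned. Below it the error tends to infinity. For arbitrary orthonormal systems we also find the best possible condition in terms of $M_N$.

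2020 *Mathematics Subject Classification*: 62G08, 62G20, 41A17.

*Key words and phrases*: series regression, least squares, convergence rate, convex body, Christoffel function.

**1. Introduction.** We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$. The predictor $X$ has a density $\varrho\ge c>0$ on a compact set $A\subset\mathbb R^d$, the function $f(x)=E(Y\mid X=x)$ belongs to $L^2(\varrho)$, and $\operatorname{Var}(Y\mid X)\le\sigma^2$. Let $e^N=(e_1,\dots,e_N)^T$ consist of bounded functions orthonormal in $L^2(A)$, where $N=N(n)$. The estimator $\widehat f_N$ minimizes $\sum_i(Y_i-g(X_i))^2$ over their span.

We write $\|\cdot\|$, $\|\cdot\|_\varrho$ and $\|\cdot\|_n$ for the $L^2$-norms with respect to Lebesgue measure on $A$, the law of $X$ and the empirical law of the $X_i$. Euclidean length and volume are both denoted by $|\cdot|$. Put

$$M_N=\sup_A|e^N|,\qquad u=\big(Ee^N(X)e^N(X)^T\big)^{-1/2}e^N,\qquad H_n=\frac1n\sum_{i=1}^nu(X_i)u(X_i)^T,$$

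and let $\lambda_n$ be the least eigenvalue of $H_n$. When $\lambda_n=0$ we count the error as infinite.

Let $\Pi$ be the orthogonal projection of $L^2(\varrho)$ onto the span, $r=f-\Pi f$, and $\xi_n=n^{-1}\sum_ir(X_i)u(X_i)$. Given the design, the coefficient vector of $\widehat f_N-\Pi f$ in the basis $u$ has mean $H_n^{-1}\xi_n$ and covariance at most $\sigma^2H_n^{-1}/n$. Hence

$$R_n:=E\big(\|f-\widehat f_N\|_\varrho^2\mid X_1,\dots,X_n\big)\le\|r\|_\varrho^2+|H_n^{-1}\xi_n|^2+\frac{\sigma^2}n\operatorname{Tr}H_n^{-1}.\tag{1}$$

By Markov's inequality, an $O_p$ bound for $R_n$ is also one for $\|f-\widehat f_N\|_\varrho^2$. Since $Er(X)u(X)=0$ and $|u|^2\le|e^N|^2/c$,

$$E|\xi_n|^2\le\frac1{cn}\int_Ar^2|e^N|^2\varrho.\tag{2}$$

We speak of *Gaussian noise* if $Y-f(X)$ is independent of $X$ and normal with variance $\sigma^2>0$. The component of the coefficient vector along an eigenvector for $\lambda_n$ is then conditionally normal with variance $\sigma^2/(n\lambda_n)$, so that

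$$P\big(\|f-\widehat f_N\|_\varrho^2\le n\mid X_1,\dots,X_n\big)\le n\sqrt{\lambda_n}/\sigma.\tag{3}$$

Suppose that $f$ can be uniformly approximated from the span with error $O(N^{-\alpha})$. Popiński [14, Theorem 2.1] (see also Newey [13]) proved that

$$\|f-\widehat f_N\|_\varrho^2=O_p(N/n+N^{-2\alpha})\tag{4}$$

if $NM_N^2/n\to0$. Belloni, Chernozhukov, Chetverikov and Kato [2] and Chen and Christensen [4] weakened the condition to $M_N^2\log N/n\to0$. Cohen, Davenport and Leviatan [5] work with $M_N^2\log n/n$ below a constant. All these arguments keep $\lambda_n$ away from zero. The growth condition can be avoided by truncating or otherwise modifying the estimator [12], [19], but our subject is $\widehat f_N$ itself.

In the opposite direction, Xu and Zhang [18] showed that least squares with polynomials of degree $m$ and uniform random points on an interval is exponentially ill-conditioned when $n\asymp m^{2-\varepsilon}$. Their work builds on results for deterministic nodes [6], [1].

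Our main result concerns polynomials of total degree at most $m$ on any convex body, in any dimension. Write $\Gamma(m)$ for $M_N^2$ in this case, and put

$$T(m)=(\log m)^d\,\Gamma(\lceil m/\log m\rceil).\tag{5}$$

Theorem 4.1 shows that (4) holds when $n\ge C^*T(m)$, provided that $\alpha>1/2$ or $\varrho$ is Hölder continuous. Theorem 4.2 shows that, for bounded $\varrho$ and Gaussian noise, the error exceeds $n$ with probability tending to one when $n\le C_*T(m)$. On a polytope, for example, [14] allows $N=o(n^{1/3})$ and [2] allows $N=o(\sqrt{n/\log n})$, while the true limit is $N\asymp\sqrt n(\log n)^{d/2}$.

We begin with arbitrary systems. Theorem 2.1 contains the sufficient conditions quoted above, and an example shows that any further gain must use the structure of the system.

**2. Convergence rates of the $L^2$-error for arbitrary systems.** In this section the system and $f$ may depend on $n$. Two lemmas are needed, of which the first is the matrix Chernoff inequality [17, Theorem 1.1].

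LEMMA 2.1. *Let $W_i$ be independent positive semidefinite $N\times N$ matrices of operator norm at most $1/\nu$, with $\sum_iEW_i=I$. Then for $0<t\le1$,*

$$P\Big(\lambda_{\min}\Big(\sum_iW_i\Big)\le t\Big)\le Ne^{-\nu}(e/t)^{t\nu}\le Ne^{-(1-t)^2\nu/2}.$$

A random vector $\zeta\in\mathbb R^N$ has *order* $q$ if it is a sum of square integrable terms, each depending on at most $q$ of the $X_i$. Put $\|\zeta\|_*^2=E|\zeta|^2$ and $\Delta=I-H_n$. The next proof uses the splitting into creation and annihilation parts known from Fock space proofs of Khintchine inequalities.

LEMMA 2.2. *Let $\nu=cn/M_N^2$. If $\zeta$ has order $q$, then $\Delta\zeta$ has order $q+1$ and*

$$\|\Delta\zeta\|_*\le\big(2\sqrt{(q+1)/\nu}+(q+1)/\nu\big)\|\zeta\|_*.$$

Proof. The claim about the order is clear. Put $K=n/\nu$ and $Z_i=I-u(X_i)u(X_i)^T$. Then $EZ_i=0$, $EZ_i^2\preceq KI$, and $Z_i$ has norm at most $K$. Let $E_i$ denote integration over $X_i$, and let $Q_i\zeta=\zeta-E_i\zeta$. The Hoeffding decomposition gives $\sum_i\|Q_i\zeta\|_*^2\le q\|\zeta\|_*^2$. The same holds for $\zeta'=\Delta\zeta$ with $q+1$ in place of $q$. Since $E\langle E_i\zeta',Z_iE_i\zeta\rangle=0$,

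$$\begin{aligned}n\|\zeta'\|_*^2&=\sum_iE\langle\zeta',Z_i\zeta\rangle\\&\le\sum_i\Big(\sqrt K\|Q_i\zeta'\|_*\|\zeta\|_*+\sqrt K\|\zeta'\|_*\|Q_i\zeta\|_*+K\|Q_i\zeta'\|_*\|Q_i\zeta\|_*\Big)\\&\le\big(2\sqrt{nK(q+1)}+K(q+1)\big)\|\zeta'\|_*\|\zeta\|_*.\qquad∎\end{aligned}$$

THEOREM 2.1. *If $\varrho\ge c>0$ and*

$$cn/M_N^2-\log N\to\infty,\tag{6}$$

*then $R_n\le(1+o_p(1))(\|r\|_\varrho^2+\sigma^2N/n)$. In particular, (4) holds whenever $\|r\|_\varrho=O(N^{-\alpha})$.*

Proof. Let $\nu=cn/M_N^2$, and let $\chi_n$ be the indicator of the event $\lambda_n>1/(\nu\log\nu)$. For large $n$, Lemma 2.1 gives

$$P(\chi_n=0)\le Ne^{-\nu}(e\nu\log\nu)^{1/\log\nu}\le e^3Ne^{-\nu}\to0.$$

We have $H_n^{-1}-I=\Delta+\Delta^2+H_n^{-1}\Delta^3$. By Lemma 2.2, every $\zeta$ of order one therefore satisfies

$$\|\chi_n(H_n^{-1}-I)\zeta\|_*\le C\nu^{-1/2}(\log\nu)\|\zeta\|_*$$

with an absolute constant $C$. Taking the coordinate vectors for $\zeta$, we get $E\chi_n|\operatorname{Tr}H_n^{-1}-N|=o(N)$. Taking $\zeta=\xi_n$ and using (2), we get $E\chi_n|H_n^{-1}\xi_n|^2=O(\|r\|_\varrho^2/\nu)$. Now apply (1). ∎

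Condition (6) cannot be relaxed. Let $N\to\infty$, $K\ge2N$ and $n/K\le\log N+O(1)$. Take $A=[0,1]$, $\varrho=1$, disjoint intervals $I_1,\dots,I_N\subset[0,1/2)$ of length $1/K$, and

$$e_k(x)=\sqrt{(1-n^{-4})K}\,1_{I_k}(x)+2n^{-2}\cos(2\pi kx)1_{[1/2,1]}(x).$$

This system is orthonormal and $M_N^2\le K$. By negative association of multinomial counts, some $I_k$ contains no observation with probability at least $1-(1-(1-1/K)^n)^N$, which stays away from zero. On that event $\lambda_n\le4n^{-4}$. By (3), under Gaussian noise the error exceeds $n$ with probability bounded away from zero.

**3. Polynomials on a convex body.** From now on $A$ is a convex body with $0$ in its interior. The space $\mathcal P_m$ of polynomials of total degree at most $m$ has dimension $N=\binom{m+d}d$, and the $e_k$ are orthonormal polynomials ordered by degree. Put

$$\kappa_m(x)=|e^N(x)|^2=\max_{0\ne p\in\mathcal P_m}p(x)^2/\|p\|^2,\qquad\Gamma(m)=\max_A\kappa_m.$$

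The supremum norm on a set $B$ is $\|\cdot\|_B$, and $\|\cdot\|_\infty=\|\cdot\|_A$. Constants implied by $\lesssim$ and $\asymp$ may depend on $A$, $\varrho$ and fixed exponents.

Let $\mathcal L$ be the set of affine functions $L$ with $L(A)=[0,1]$. A point belongs to $A$ if and only if every $L\in\mathcal L$ is nonnegative there. Moreover, $|\nabla L|\asymp1$ and $a:=\min_{\mathcal L}L(0)\in(0,1/2]$. For $x\in A$ and $0\le s\le1$,

$$L((1-s)x)=(1-s)L(x)+sL(0)\ge a\max(L(x),s).\tag{7}$$

We use an affine invariant form of the metric of Dubiner [10] and Dai and Prymak [7]:

$$\delta(x,y)=\max_{L\in\mathcal L}\big|\sqrt{L(x)}-\sqrt{L(y)}\big|\le1.$$

Its closed balls $B(x,h)\subset A$ are convex. Put

$$V(x,h)=|B(x,h)|,\qquad v(h)=\inf_{x\in A}V(x,h),\qquad\omega_h(x,y)=1+\delta(x,y)/h.$$

The triangle inequality in $\mathbb R^2$ gives $\delta(x,x+t(y-x))\le\sqrt t\,\delta(x,y)$ for $0\le t\le1$. This yields the doubling property of [7],

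$$V(x,\lambda h)\le\lambda^{2d}V(x,h),\qquad\lambda\ge1.\tag{8}$$

Thus for $h\le1$ we have $v(h)\gtrsim h^{2d}$, and a maximal separated set gives a cover of $A$ by $O(h^{-2d})$ balls of radius $h$. Inclusion of balls and summation over dyadic shells give

$$V(x,h)\le\omega_h(x,y)^{2d}V(y,h),\qquad\int_A\omega_h(x,y)^{-2d-2}\,dy\lesssim V(x,h).\tag{9}$$

We also use the Remez inequality of Brudnyi and Ganzburg [3]: for a convex body $B$ and a subset $F$ of positive measure,

$$\|q\|_B\le(4d|B|/|F|)^j\|q\|_F,\qquad q\in\mathcal P_j.\tag{10}$$

By [7, Theorem 2.2], there are constants $C,c'>0$ such that for all $x\in A$ and $k\ge1$ some $\phi\in\mathcal P_k$ satisfies $\phi(x)=1$ and $0\le\phi(y)\le C\exp(-c'\sqrt{k\delta(x,y)})$ on $A$. (The metric in [7] is equivalent to $\delta$.) Choosing $k=\lfloor C_1/h\rfloor$ with $C_1$ large, we obtain our first lemma.

LEMMA 3.1. *There is $C_1\ge1$ such that for $x\in A$ and $0<h\le1$ some polynomial $\phi_{x,h}$ of degree at most $C_1/h$ satisfies $\phi_{x,h}(x)=1$ and, for $y\in A$,*

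$$0\le\phi_{x,h}(y)\lesssim\omega_h(x,y)^{-d-1},\qquad\phi_{x,h}(y)\le\frac h{2\delta(x,y)}\quad\text{if }\delta(x,y)\ge h.$$

LEMMA 3.2. *Let $0<h\le b\le1$. Then $v(b)\gtrsim(b/h)^{d+1}v(h)$, and $V(x,h)\gtrsim(b/h)v(h)$ for $x\in(1-b^2)A$.*

Proof. Consider the symmetric convex body

$$S(x,h)=\{w:|\nabla L\cdot w|\le h\sqrt{L(x)}+h^2\text{ for all }L\in\mathcal L\}.$$

Clearly $B(x,h)-x\subset2S(x,h)$. Conversely, a point $y\in(1-h^2)x+(a/2)S(x,h)$ lies in $A$ by (7). It satisfies $|L(y)-L(x)|\le2h\max(\sqrt{L(x)},h)$, whence $\delta(x,y)\le2h$. Therefore $|S(x,h)|\asymp V(x,h)$.

Write $x=(1-s)z$ with $z\in\partial A$, and put $S^*=(h/b)S(x,b)$. By (7), $S^*\supset\sqrt a\,S(z,h)$. Also, $S^*$ contains a Euclidean ball about $0$ of radius $\gtrsim hb$.

Choose $L_0\in\mathcal L$ vanishing at $z$. Let $\Sigma$ be the $(d-1)$-dimensional volume of the section of $S(z,h)$ by $\{\nabla L_0\cdot w=0\}$, with $\Sigma=1$ if $d=1$. By Brunn's theorem no parallel section is larger, so $|S(z,h)|\lesssim h^2\Sigma$. The body $S^*$ contains a cone of height $\gtrsim hb$ over this section scaled by $\sqrt a$. Hence

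$$|S^*|\gtrsim hb\Sigma\gtrsim(b/h)v(h).$$

As $V(x,b)\asymp(b/h)^d|S^*|$, the first claim follows. If $x\in(1-b^2)A$, then $L(x)\ge ab^2$ for all $L$, so $S^*\subset(1+a^{-1/2})S(x,h)$. This gives the second claim. ∎

The next lemma says that on a ball of radius $h$ a polynomial of degree $m$ behaves like one of degree about $mh$. It extends the Bernstein inequality of [7, Theorem 2.1], whose proof also uses inscribed parabolas.

LEMMA 3.3. *Let $p\in\mathcal P_m$, $x\in A$, $R\ge2$ and $Rh\le a/8$. If $q$ is the Taylor polynomial of $p$ of degree $j$ at $x$, then, with $C_0=40/a$,*

$$\|p-q\|_{B(x,h)}\le2R^{-j-1}e^{C_0mRh}\|p\|_\infty.$$

Proof. Assume $\|p\|_\infty=1$. Fix $y\in B(x,h)$ and put $w=R(y-x)$, $b=Rh$, $\theta=4b/a\le1/2$. Then $|\nabla L\cdot w|\le2b\sqrt{L(x)}+b^2$. If $t$ is real and $\theta^2(1+t^2)\le s\le1$, it follows that $|t\nabla L\cdot w|\le a\max(L(x),s)$, and so $(1-s)x+tw\in A$ by (7). Consequently, the polynomial

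$$G(z_1,z_2)=p\big((1-\theta^2-z_1^2-z_2^2)x+z_1w/\theta\big)$$

is bounded by $1$ on $[-1/2,1/2]^2$. Its degree is at most $2m$.

By Bernstein's lemma, a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded at $z\in\mathbb C$ by $(|z|+\sqrt{1+|z|^2})^k\le e^{k|z|}$. Applying this in each variable, we get $|G(z_1,z_2)|\le e^{4m(|z_1|+|z_2|)}$. The choice $z_1=\theta\zeta$, $z_2=i\theta\sqrt{1+\zeta^2}$ shows that

$$|p(x+\zeta w)|\le e^{10m\theta}=e^{C_0mRh}\qquad(\zeta\in\mathbb C,\ |\zeta|\le1).$$

By Cauchy's estimates the Taylor coefficients in $\zeta$ obey the same bound. It remains to sum the terms of degree above $j$ at $\zeta=1/R$. ∎

With $j=0$, $h=\delta(x,y)$ and $R=a/(8mh)$ (the case $R<2$ being trivial) we recover

$$|p(x)-p(y)|\lesssim m\,\delta(x,y)\|p\|_\infty,\qquad p\in\mathcal P_m.\tag{11}$$

We next express $\kappa_m$ through volumes of balls. Other geometric estimates of this function are given in [9] and [15].

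LEMMA 3.4. *For $m\ge1$ we have $\kappa_m(x)\asymp1/V(x,1/m)$ on $A$, and $\|p\|_\infty^2\lesssim\int_Ap^2\kappa_m$ for $p\in\mathcal P_m$.*

Proof. For the lower bound on $\kappa_m(x)$, test with $\phi_{x,C_1/m}$ and use (9). If $m<C_1$, test with a constant.

Let $P$ have degree at most $(1+C_1)m$. By (11), $|P|\ge\|P\|_\infty/2$ on a ball of radius $\asymp1/m$. So (8) and (9) give

$$\|P\|_\infty^2\lesssim\int_A\frac{P(y)^2}{V(y,1/m)}\,dy.$$

Taking $P=p$ proves the second claim. Taking $P=p\phi_{x,1/m}$ and using (9), we get $p(x)^2\lesssim\|p\|^2/V(x,1/m)$. ∎

Thus $\Gamma(m)\asymp1/v(1/m)$. By (8) and Lemma 3.2, for $m\ge3$,

$$m^{d+1}\lesssim\Gamma(m)\lesssim m^{2d},\qquad\frac{\Gamma(m)}{(\log m)^d}\lesssim T(m)\lesssim\frac{\Gamma(m)}{\log m}.\tag{12}$$

The last lemma of this section shows that the region where $\kappa_m$ is nearly maximal carries little of the variance and of the bias. It rests on the invariance of $\mathcal P_m$ under dilations.

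LEMMA 3.5. *For $m\ge3$ we have $\int_A\kappa_m^2\lesssim m^{-1/4}N\Gamma(m)$. If $\varrho\ge c$ is Hölder continuous with exponent $\beta\in(0,1]$ and $\gamma=\min(\beta,1/6)$, then every bounded measurable $g$ satisfies*

$$\int_A(g-\Pi g)^2\kappa_m\varrho\lesssim m^{-\gamma}\Gamma(m)\|g\|_\infty^2.$$

Proof. Put $t=1-m^{-3/2}$ and $p_t(x)=p(tx)$. Lemma 3.2 with $h=1/m$ and $b=m^{-3/4}$, together with Lemma 3.4, gives

$$\kappa_m\lesssim m^{-1/4}\Gamma(m)\quad\text{on }tA.\tag{13}$$

If $e_k$ has degree $i\le m$, then $(e_k)_t-t^ie_k$ has lower degree and is orthogonal to $e_k$. Hence $\int_{tA}e_k^2=t^d\|(e_k)_t\|^2\ge t^{2m+d}$. Summing over $k$, we get $\int_{A\setminus tA}\kappa_m\lesssim m^{-1/2}N$. Together with (13) and $\int_A\kappa_m=N$, this proves the first claim.

Now let $\|g\|_\infty=1$ and $p=\Pi g$, so that $\|p\|\lesssim1$. The inequality $\|g-p\|_\varrho\le\|g-p_t\|_\varrho$ gives

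$$\|p\|_\varrho^2-\|p_t\|_\varrho^2\le2\int_A|p-p_t|\varrho.$$

A change of variable and the Hölder condition give $\|p_t\|_\varrho^2\le\int_{tA}p^2\varrho+O(m^{-\beta})$. Therefore

$$\int_{A\setminus tA}p^2\varrho\lesssim m^{-\beta}+\int_A|p-p_t|.\tag{14}$$

Put $A'=(1-m^{-1/3})A$. By the Cauchy–Schwarz inequality, $A\setminus A'$ contributes $O(m^{-1/6})$ to the last integral. For a univariate polynomial $q$ of degree at most $m$, the Legendre expansion gives

$$\int_{s_1}^{s_2}(s-s_1)(s_2-s)q'(s)^2\,ds\le m(m+1)\int_{s_1}^{s_2}q(s)^2\,ds.$$

Apply this on the chords of $A$ parallel to the axes. Since $A'$ is at Euclidean distance $\gtrsim m^{-1/3}$ from $\partial A$, we obtain $\int_{A'}|\nabla p|^2\lesssim m^{8/3}$. The identity $p(x)-p(tx)=\int_t^1x\cdot\nabla p(sx)\,ds$ then yields

$$\int_{A'}|p-p_t|\lesssim(1-t)m^{4/3}=m^{-1/6}.$$

So the left side of (14) is $O(m^{-\gamma})$, and (13) gives $\int_Ap^2\kappa_m\varrho\lesssim m^{-\gamma}\Gamma(m)$. Finally, $\int_Ag^2\kappa_m\varrho\lesssim N\lesssim\Gamma(m)/m$ by (12). ∎

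**4. Convergence rates of polynomial estimators.** Let $m=m(n)\to\infty$. We first show that a sample of size proportional to $T(m)$ controls the norm of every polynomial up to a small power of $m$.

LEMMA 4.1. *Let $\varrho\ge c>0$. For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $A$, $c$ and $\varepsilon$, such that if $n\ge C_\varepsilon T(m)$, then with probability tending to one*

$$\|p\|^2\le m^\varepsilon\|p\|_n^2\qquad\text{for all }p\in\mathcal P_m.$$

Proof. Put

$$j=\Big\lceil\frac{\varepsilon\log m}{4\log(8d)}\Big\rceil,\qquad R=24d,\qquad h=\frac j{2C_0Rm}.$$

Since $h\asymp(\log m)/m$, Lemma 3.4 and (8) give $T(m)v(h)\asymp(\log m)^d$. Thus $cn\,v(h)\ge Q(\log m)^d$, where $Q$ is as large as we wish if $C_\varepsilon$ is large. Cover $A$ by $O(m^{2d})$ balls $B$ of radius $h$.

Mark each $X_i$ independently with probability $c/\varrho(X_i)$. The number $n_B$ of marked points in $B$ is binomial with mean $cn|B|$, so $n_B\ge cn|B|/2$ except with probability $e^{-cn|B|/8}$. Given $n_B$, these points are independent and uniform on $B$.

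The sets $\{y\in B:q(y)^2\ge s\}$, with $q\in\mathcal P_j$ and $s\ge0$, form a class of Vapnik–Chervonenkis dimension at most $\dim\mathcal P_{2j}\lesssim j^d$. By the Vapnik–Chervonenkis and bounded differences inequalities [8, Chapters 2–4], their empirical frequencies all lie within $O(\sqrt{j^d/n_B})+1/8$ of their probabilities, except with probability $e^{-n_B/32}$. For large $Q$, a union bound shows that the following event has probability tending to one: in every ball $B$ of the cover, every such set of volume at least $|B|/2$ contains at least $cn|B|/8$ observations. We work on this event, with $m$ large.

Let $0\ne P\in\mathcal P_{2m}$, and choose a ball $B$ of the cover with $\|P\|_B=\|P\|_\infty$. By Lemma 3.3 there is $q\in\mathcal P_j$ with

$$\|P-q\|_B\le\frac2R\Big(\frac eR\Big)^j\|P\|_\infty\le\frac1{12}(8d)^{-j}\|P\|_\infty.$$

By (10), the set $\{y\in B:|q(y)|\ge(8d)^{-j}\|q\|_B\}$ has volume at least $|B|/2$. On it $|P|\ge\frac56(8d)^{-j}\|P\|_\infty$. Since $(8d)^{2j}\lesssim m^{\varepsilon/2}$, and $V(y,h)\lesssim|B|$ for $y\in B$, we conclude that

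$$\|P\|_\infty^2\lesssim\frac{m^{\varepsilon/2}}n\sum_{i=1}^n\frac{P(X_i)^2}{V(X_i,h)}.$$

For $p\in\mathcal P_m$ and $x\in A$ we may take $P=p\phi_{x,h}$, because $C_1/h=o(m)$. This gives

$$p(x)^2\lesssim\frac{m^{\varepsilon/2}}n\sum_{i=1}^np(X_i)^2\,\frac{\omega_h(x,X_i)^{-2d-2}}{V(X_i,h)}.$$

Integrating over $x$ and using (9), we obtain $\|p\|^2\lesssim m^{\varepsilon/2}\|p\|_n^2$. ∎

The factor $m^\varepsilon$ does not affect the variance to first order. To show this we apply Lemma 2.1 to a regularized matrix, a standard device in the analysis of ridge regression.

LEMMA 4.2. *Under the assumptions of Lemma 4.1 with $\varepsilon\le1/8$, with probability tending to one,*

$$\lambda_n\ge m^{-2\varepsilon},\qquad\operatorname{Tr}H_n^{-1}\le(1+o(1))N.$$

Proof. Put

$$\Omega=\frac{(\log m)^2}n\int_Au(x)u(x)^T\kappa_m(x)\,dx.$$

The second claim of Lemma 3.4 says that $u(x)u(x)^T\preceq Cn(\log m)^{-2}\Omega$ on $A$, for some constant $C$. Hence the matrices

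$$W_i=n^{-1}(I+\Omega)^{-1/2}\big(u(X_i)u(X_i)^T+\Omega\big)(I+\Omega)^{-1/2}$$

have norm $O((\log m)^{-2})$, and their means sum to $I$. Apply Lemma 2.1 with $t=1-(\log m)^{-1/4}$. With probability tending to one,

$$tI\preceq H_n+\Omega.\tag{15}$$

Suppose that (15) and the conclusion of Lemma 4.1 both hold. By (12), $\Gamma(m)/n\lesssim(\log m)^d$. So for $p=\langle w,u\rangle$,

$$w^T\Omega w\lesssim(\log m)^{d+2}\|p\|^2\le(\log m)^{d+2}m^\varepsilon\,w^TH_nw.$$

With (15), this gives the bound on $\lambda_n$. Furthermore,

$$u(x)^TH_n^{-1}u(x)=\max_{0\ne p\in\mathcal P_m}p(x)^2/\|p\|_n^2\le m^\varepsilon\kappa_m(x).$$

Therefore (15) and Lemma 3.5 yield

$$\begin{aligned}t\operatorname{Tr}H_n^{-1}&\le N+\operatorname{Tr}(H_n^{-1}\Omega)\le N+\frac{m^\varepsilon(\log m)^2}n\int_A\kappa_m^2\\&\le N\big(1+O(m^{\varepsilon-1/4}(\log m)^{d+2})\big).\qquad∎\end{aligned}$$

We can now prove the main theorem.

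THEOREM 4.1. *Let $A\subset\mathbb R^d$ be a convex body, let $\varrho\ge c>0$, and let $\widehat f_N$ be the least squares estimator in $\mathcal P_m$, where $m\to\infty$. Assume one of the following:*

(a) *$\|f-\Pi f\|_\varrho=O(N^{-\alpha})$ with $\alpha>1/2$;*

(b) *$\varrho$ is Hölder continuous and $\inf_{p\in\mathcal P_m}\|f-p\|_\infty=O(N^{-\alpha})$ with $\alpha>0$.*

*Then there is a constant $C^*$ such that $n\ge C^*T(m)$ implies*

$$R_n\le\|f-\Pi f\|_\varrho^2+\sigma^2N/n+o_p(N/n+N^{-2\alpha}).$$

*In particular, (4) holds. The constant $C^*$ depends only on $A$, on $c$, and on $\alpha$ in case* (a) *or the Hölder exponent in case* (b).

Proof. Take $C^*=C_\varepsilon$, with $\varepsilon\le1/8$ chosen below. By (1) and Lemma 4.2, it suffices to show that $m^{4\varepsilon}E|\xi_n|^2=o(N/n+N^{-2\alpha})$.

In case (a), (2) and (12) give $E|\xi_n|^2=O(N^{2-2\alpha}/n)$. Since $N\asymp m^d$, any $\varepsilon<d(2\alpha-1)/4$ will do.

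In case (b), write $r=g-\Pi g$, where $g=f-p$ and $p\in\mathcal P_m$ is a best uniform approximation to $f$. Then (2), Lemma 3.5 and (12) give

$$E|\xi_n|^2=O\big(m^{-\gamma}(\log m)^dN^{-2\alpha}\big),$$

and any $\varepsilon<\gamma/4$ will do. ∎

The converse holds for every regression function.

THEOREM 4.2. *Let $A\subset\mathbb R^d$ be a convex body, let $D\ge\varrho\ge c>0$, and let the noise be Gaussian. There is $C_*>0$ such that if $m\to\infty$ and $N\le n\le C_*T(m)$, then for every $f\in L^2(A)$ the least squares estimator in $\mathcal P_m$ is almost surely unique and*

$$P\big(\|f-\widehat f_N\|_\varrho^2>n\big)\to1.$$

Proof. Uniqueness holds because $\det(e_k(x_i))_{i,k\le N}$ is a nonzero polynomial. We construct an element of $\mathcal P_m$ that is very small at all observations.

By (11) there is $\theta\in(0,1)$ such that $\phi_{x,h}\ge3/4$ on $B(x,\theta h)$ for all $x$ and $h$. Fix $0<\eta\le1/(2d)$ with $(4d\theta^{-2d})^\eta\le5/4$, and put

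$$\ell=\lceil20d\log m\rceil,\qquad j=\lfloor\eta\ell\rfloor,\qquad h=2C_1\ell/m.$$

Choose $x$ with $V(x,h)\le2v(h)$. The expected number of observations in $B(x,h)$ is at most $2Dn\,v(h)\lesssim C_*(\log m)^d$. For small $C_*$ this is less than half of $\dim\mathcal P_j\asymp(\log m)^d$. By Chebyshev's inequality, with probability tending to one the ball contains fewer than $\dim\mathcal P_j$ observations. Some nonzero $q\in\mathcal P_j$ then vanishes at all of them.

Normalize so that $\|q\|_{B(x,\theta h)}=1$, and let $p=q\phi_{x,h}^\ell$. For large $m$ we have $\deg p\le j+m/2\le m$. Also, $\|p\|_\infty\ge(3/4)^\ell$.

If $\delta(x,y)=sh$ with $s\ge1$, then (10) and (8) give

$$|q(y)|\le\big(4d(s/\theta)^{2d}\big)^j\le(5s/4)^\ell,$$

while $\phi_{x,h}(y)\le1/(2s)$. Thus $|p(X_i)|\le(5/8)^\ell$ for all $i$. Since $\|p\|_\varrho^2\ge c\|p\|_\infty^2/\Gamma(m)$,

$$\lambda_n\le\frac{\|p\|_n^2}{\|p\|_\varrho^2}\le\frac{\Gamma(m)}c\Big(\frac56\Big)^{2\ell}\lesssim m^{2d}m^{-7d}.$$

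By (12), $n\lesssim m^{2d}$. Hence $n\sqrt{\lambda_n}\to0$ in probability, and (3) completes the proof. ∎

**5. Conclusions.** By (12), on every convex body the sample size condition of Theorem 4.1 is met as soon as $M_N^2/(n\log N)$ is small enough. If $\Gamma(m)\asymp m^\mu$, the critical sample size is

$$T(m)\asymp m^\mu/(\log m)^{\mu-d}.$$

It is known that $\mu=2d$ for polytopes and $\mu=d+1$ for the Euclidean ball; see [9], where other bodies are also treated. The geometry of $A$ thus determines the power of the logarithm as well as the power of $m$.

This range cannot be reached by keeping $\lambda_n$ away from zero. Indeed, suppose that $\varrho$ is bounded and $n=o(\Gamma(m))$. Take $h=C_1/m$ and $x$ with $V(x,h)\le2v(h)$. For each fixed $s\ge1$, the ball $B(x,sh)$ contains no observation with probability tending to one. The points outside it contribute $O(s^{-2}V(x,h))$ to $E\|\phi_{x,h}\|_n^2$, whereas $\|\phi_{x,h}\|_\varrho^2\gtrsim V(x,h)$. So $\lambda_n\to0$ in probability.

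Our bounds are uniform in $f$, and they decide when polynomial least squares attains Stone's optimal rate $n^{-2s/(2s+d)}$ [16] over a Hölder ball of smoothness $s$. Let $\Gamma(m)\asymp m^\mu$, let $\varrho\ge c$ be Hölder continuous, and let the noise be Gaussian. The worst approximation error over the ball is of order $m^{-s}$, both uniformly and in $L^2$, by the classical Jackson and width estimates (cf. [11]).

If $2s+d\ge\mu$, Theorem 4.1 applies with $m\asymp n^{1/(2s+d)}$ and gives Stone's rate. If $2s+d<\mu$, any deterministic choice of degree that escapes Theorem 4.2 has $m\le n^{1/\mu+o(1)}$, and the bias is then too large. Hence the rate is attained if and only if $s\ge(\mu-d)/2$. This means $s\ge d/2$ on a polytope and $s\ge1/2$ on a ball. Sufficiency under strict inequality already follows from [2].

Two questions remain open. We have not matched the constants $C_*$ and $C^*$. Also, if $\alpha\le1/2$ and nothing beyond $\varrho\ge c$ is assumed, then for $n\ge C_\varepsilon T(m)$ our proof gives only $O_p(N/n+m^{5\varepsilon}N^{-2\alpha})$, with $\varepsilon$ arbitrarily small. In that case we obtain (4) itself under condition (6).
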